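# Least Change Beats BFGS: Convergence Rates under Wishart Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Vander Wiel argued that BFGS inflates its Hessian estimate, and they proposed a least-change update, SQN, to avoid this. We determine the cost of inflation in a random model. The Hessians met on successive steps are independent $n\times n$ Wishart matrices with a common mean and $\nu$ degrees of freedom, and each gradient difference is the current Hessian times the step. Let $q=(n-1)/(\nu-2)\ge20$, and index the safeguarded Broyden updates by $\lambda$, with SQN at $0$ and BFGS at $1$.

With steps shortened to the fraction $1/(1+q)$ of an exact line search, SQN needs order $q$ iterations per digit of gradient reduction after a burn-in. No method that chooses its direction from past information achieves a better order. In long runs with $n\to\infty$, every fixed $\lambda\in(0,1]$ needs at least order $q^2$ iterations. This holds for all adaptive step fractions up to $2/(1+q)$, the point at which steps stop reducing the expected squared gradient norm. For BFGS with a constant step fraction we find the limiting rate exactly. In this model, therefore, SQN beats BFGS by an unbounded factor, and the order changes precisely at the least-change parameter.

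**Key Words:** BFGS, convergence rate, logarithmic energy, negative Broyden family, Wishart model.

## 1 Introduction

Broyden updates with negative parameters often take fewer iterations than BFGS (Zhang and Tewarson, 1988; Byrd, Liu and Nocedal, 1992). Liu and Vander Wiel (2007) offered a statistical explanation. BFGS adds curvature in directions that the current step has not explored, whereas their *statistical quasi-Newton* (SQN) update adds only what positive definiteness requires. They predicted that SQN should be nearly the best Broyden update when the Hessian changes unpredictably, provided that its steps are shortened. Their evidence was a one-step accuracy property and numerical experiments.

This paper turns that prediction into a statement about convergence rates. We use the Wishart distribution to generate the unpredictable Hessians and follow the complete iteration, including the feedback between the Hessian estimate and the search direction. Among the updates with a fixed nominal parameter from SQN to BFGS, only SQN attains the optimal order as the Hessians become more variable.

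### 1.1 Quasi-Newton methods under Wishart Hessians

For a smooth function, the gradient difference over a step $\delta_k$ is $G_k\delta_k$, where $G_k$ is the Hessian averaged along the step. We model these matrices as independent, with

$$\nu G_k\sim \mathrm{Wishart}_n(G,\nu),\qquad q\equiv\frac{n-1}{\nu-2}.$$

Here $G$ is an unknown positive definite matrix, and $n\ge5$ and $\nu\ge3$ are integers. The number $q$ measures the noise in one gradient difference.

**Broyden algorithm with shortened steps.** Fix $g_0\ne0$ and a positive definite $B_0$. For $k=0,1,\dots$ perform two steps.

**M-Step.** Put $d_k=-B_k^{-1}g_k$, choose a *step fraction* $\ell_k\in(0,1]$, and set

$$\delta_k=-\ell_k\frac{g_k'd_k}{d_k'G_kd_k}\,d_k,\qquad \gamma_k=G_k\delta_k,\qquad g_{k+1}=g_k+\gamma_k .$$

**E-Step.** Choose $\lambda_k$ and set

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k'B_k}{\delta_k'B_k\delta_k}+\frac{\gamma_k\gamma_k'}{\delta_k'\gamma_k}+(\lambda_k-1)(\delta_k'\gamma_k)\,\tilde\omega_k\tilde\omega_k',\qquad \tilde\omega_k=\frac{\gamma_k}{\delta_k'\gamma_k}-\frac{B_k\delta_k}{\delta_k'B_k\delta_k}. \tag{1}$$

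An exact line search has $\ell_k=1$. Both $\ell_k$ and $\lambda_k$ may depend on $G_0,\dots,G_k$. Negative Broyden parameters correspond to $\lambda_k<1$. The update is positive definite when $(1-\lambda_k)r_k<1$, where

$$r_k=\frac{\gamma_k'B_k^{-1}\gamma_k}{\delta_k'\gamma_k}-\frac{\delta_k'\gamma_k}{\delta_k'B_k\delta_k}\ge0 .$$

Fix $\epsilon\in(0,1/4]$ throughout. Following Liu and Vander Wiel, the update with *nominal parameter* $\lambda$ takes

$$\lambda_k=\max\{\lambda,\;1-(1-\epsilon)/r_k\}, \tag{2}$$

with $\lambda_k=\lambda$ if $r_k=0$. SQN is $\lambda=0$ and BFGS is $\lambda=1$. Here SQN refers to the update. Our step fractions replace their estimate of the initial step size.

The model also describes a sampling algorithm exactly. Consider least squares with $N(0,G)$ covariates, and compute each gradient difference on a fresh sample of size $\nu$. Then $g_k$ is the recursive gradient estimate used in the inner loop of Nguyen, Liu, Scheinberg and Takáč (2017).

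We measure progress by the *rate*

$$R_N=-\frac1N\,E\log\frac{g_N'G^{-1}g_N}{g_0'G^{-1}g_0}.$$

When $R_N>0$, the number of iterations per digit is proportional to $1/R_N$.

### 1.2 Preview of the results

The table summarizes the results for $q\ge20$. The first two rows are finite-dimensional bounds, the second holding after an explicit burn-in. The last two concern long runs in which $n,\nu\to\infty$ and $q$ converges.

| Method | Step fraction | Rate | Result |
|---|---|---|---|
| Any direction based on the past | any | at most $5/q$ | Proposition 2 |
| Nominal $\lambda\in[0,1)$ | $1/(1+q)$ | at least $\dfrac{1-\lambda}{(1+q)(58+8\lambda q)}$ | Theorem 1 |
| BFGS | best constant | $-\log[1-(1+q)^{-2}]$ | Theorem 2 |
| Any safeguarded $\lambda_k\in[\lambda,1]$, $\lambda>0$ | any $\ell_k\le 2/(1+q)$ | at most $\dfrac{50\log(1/\epsilon)}{\lambda q^2}$ | Theorem 3 |

Thus SQN is within a constant factor of a method that is told $G$. Retaining any fixed part of the BFGS inflation loses a factor of order $q$. In the least squares interpretation, SQN uses order $n$ observations per digit of $g_k$, while BFGS uses order $n^2/\nu$.

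Section 2 reviews earlier work and reduces one iteration to a few identities. Section 3 proves the guarantee for SQN, and Section 4 proves the limits on the other updates. Section 5 discusses what remains open.

## 2 Negative Broyden Updates

### 2.1 Historical developments

Dixon (1972) showed that Broyden updates generate identical points under exact line searches, so differences among them must come from inexact steps. Powell (1976) analyzed BFGS with such steps through the trace and determinant of $B_k$. Byrd and Nocedal (1989) combined these into the function

$$\psi(B)=\operatorname{tr}B-\log\det B .$$

We use their technique. Zhang and Tewarson (1988) extended global convergence to safeguarded negative parameters, and Byrd, Liu and Nocedal (1992) studied when superlinear convergence survives.

Quantitative comparisons within the convex Broyden class favor BFGS (Powell, 1986; Rodomanov and Nesterov, 2021). Jin, Jiang and Mokhtari (2024) give explicit global rates for BFGS. The superlinear rates in this literature require the Hessians along the iterates to settle down.

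Randomness has entered the subject in several ways. Hennig and Kiefel (2013) interpret the updates as Bayesian estimates. Gower and Richtárik (2017) and Kovalev, Gower, Richtárik and Rogozin (2020) analyze exact Hessians observed in random directions. For sampled Hessians, Byrd, Hansen, Nocedal and Singer (2016) and Moritz, Nishihara and Jordan (2016) prove convergence from uniform eigenvalue bounds on the estimates. We know of no earlier proof that a negative Broyden parameter improves the long-run linear rate of BFGS by an unbounded factor.

Our limits on the rate use a third function of the estimate, the logarithmic energy of its eigenvalue distribution. This is the functional behind Voiculescu's (1993) free entropy. The way we turn a perturbation determinant into a relative entropy is borrowed from the step-by-step sum rules of Killip and Simon (2003). The argument needed here is given in full.

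### 2.2 Canonical coordinates

The algorithm and $R_N$ are invariant under linear changes of variables. From now on we take $G=I$, so $B_0$ stands for $G^{-1/2}B_0G^{-1/2}$. We omit the subscript $k$ and write $+$ for $k+1$. Define

$$\xi=-\frac g{|g|},\qquad u=\frac{B^{-1}\xi}{|B^{-1}\xi|},\qquad \theta=\frac1{\xi'B^{-1}\xi},\qquad K=B-\theta\xi\xi'.$$

The matrix $K$ is positive semidefinite, and its null space is spanned by the search direction $u$. The predicted and observed gradient differences have normalized forms

$$b=\frac{Bu}{u'Bu}=u+p,\qquad y=\frac{G_ku}{\alpha}=u+v,\qquad \alpha=u'G_ku,$$

with $p,v\perp u$. Put

$$V=|b|^2=1+|p|^2 .$$

Then $\xi=b/\sqrt V$, so $1/V$ is the squared cosine between $u$ and the ideal direction $\xi$. Finally, put

$$\tau=1-\lambda_k,\qquad h=1-\ell,\qquad \omega=v-p,\qquad z=b-\ell y=hy-\omega,\qquad m=r+h^2(1-\tau r).$$

**Proposition 1 (One Iteration).** *Suppose $\tau r<1$ and $z\neq0$, and let $K^\dagger$ be the pseudoinverse of $K$. Then*

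$$B_+=K+\alpha(yy'-\tau\omega\omega'),\qquad r=\alpha\,\omega'K^\dagger\omega,\qquad \xi_+=\frac z{|z|},\qquad \Lambda\equiv\frac{|g_+|^2}{|g|^2}=\frac{|z|^2}V. \tag{3}$$

*Moreover,*

$$\operatorname{tr}B_+-\operatorname{tr}B=\alpha|y|^2-\theta-\tau\alpha|\omega|^2, \tag{4}$$

$$\frac{\det B_+}{\det B}=\frac{\alpha V(1-\tau r)}{\theta},\qquad \frac{\alpha V(1-\tau r)}{\theta_+}=\frac m\Lambda, \tag{5}$$

$$u_+'y=\frac{h\theta_+}{\alpha|z|\sqrt{V_+}},\qquad u_+'z=\frac{|z|}{\sqrt{V_+}}. \tag{6}$$

The proof is in Appendix A.

Write $\nu G_k$ as a sum of $\nu$ Gaussian outer products. Conditionally on the past, this gives

$$\nu\alpha\sim\chi^2_\nu,\qquad v=Z/\sqrt{\nu\alpha}, \tag{7}$$

where $Z$ is standard normal on $u^\perp$ and independent of $\alpha$. Hence $v$ has mean zero and $E|v|^2=q$. If $\ell$ is determined by the past, then

$$E(\Lambda\mid\text{past})=1-\frac{\ell\,[2-(1+q)\ell]}{V}. \tag{8}$$

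Fractions above $2/(1+q)$ therefore increase the expected squared gradient norm. The best fraction for a single step is $1/(1+q)$. What remains is to determine the size of $V$.

### 2.3 A negative parameter averages the noise

Let $c=\tau h$ and $\hat y=cb+(1-c)y$. For $\tau h^2<1$, expanding both sides gives

$$yy'-\tau\omega\omega'=\frac{\hat y\hat y'-\tau zz'}{1-\tau h^2}. \tag{9}$$

Since $z$ is parallel to $g_+$, the term in $zz'$ affects neither $u_+$ nor $K_+$. A negative Broyden update after a short step thus acts like a BFGS update that uses a weighted average of prediction and observation. This resembles Powell's (1978) damping, although here the quasi-Newton condition $B_+\delta=\gamma$ still holds.

For BFGS, or for an exact search, $c=0$ and there is no averaging. For SQN with $\ell=1/(1+q)$, the new observation receives weight $1/(1+q)$. Identity (9) explains the results below but is not used in their proofs.

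## 3 SQN: A Rate of Optimal Order

We begin with a limit that applies to every method, including one that knows $G$.

**Proposition 2 (Best Possible Rate).** *Suppose $g_{k+1}=g_k+s_kG_ku_k$, where the unit vector $u_k$ is determined by the past and $s_k$ is arbitrary. Then $g_k\ne0$ almost surely, and*

$$R_N\le\frac{\nu+1}{n-4}.$$

*For $q\ge20$ this is less than $5/q$.*

*Proof.* Choose from the past a plane containing $g$ and $u$. The ratio $|g_+|^2/|g|^2$ is at least the squared sine between $G_ku$ and this plane. By (7),

$$\frac{|g_+|^2}{|g|^2}\ge\frac{\chi^2_{n-2}}{\chi^2_{n-2}+\chi^2_{\nu+1}}, \tag{10}$$

with independent chi-square variables. Apply $\log(1+x)\le x$ and $E(1/\chi^2_{n-2})=1/(n-4)$. For the last claim, use $\nu+1\le4(\nu-2)$ and $n-4\ge0.85(n-1)$. $\square$

To state the burn-in, let $D_k=\log(\det B_k/\theta_k)$. This is the log determinant of the quadratic form $B_k$ restricted to $g_k^\perp$, so

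$$D_k\le(n-1)\log\frac{\operatorname{tr}B_k}{n-1}. \tag{11}$$

Define

$$A_N=(n-1)\log\frac{\operatorname{tr}B_0+(1+q)N}{n-1}-D_0\ \ge0 .$$

**Theorem 1 (SQN Rate).** *Let $q\ge20$ and $\ell_k=1/(1+q)$, and use (2) with $\lambda\in[0,1)$. If*

$$N\ge\operatorname{tr}B_0+2qA_N, \tag{12}$$

*then*

$$R_N\ge\frac{1-\lambda}{(1+q)(58+8\lambda q)}.$$

*In particular, SQN has $R_N\ge1/[58(1+q)]$.*

Condition (12) holds for all large $N$. For example, if $\kappa^{-1}I\le B_0\le I$, it holds once $N$ exceeds an absolute constant times $nq\log(q\kappa)$.

*Proof.* Write $\langle X\rangle=N^{-1}\sum_{k<N}EX_k$. By (8) and $-\log\Lambda\ge1-\Lambda$,

$$R_N\ge\frac{\langle1/V\rangle}{1+q}\ge0. \tag{13}$$

Let $w=\tau/(1-\lambda)\in(0,1]$, so that $w<1$ exactly when the safeguard changes the parameter. The determinant will show that $w$ is usually close to one. The trace will then bound $V$.

*The safeguard.* The number $m$ is a weighted mean of $1/\tau$ and $h^2$, with weights $\tau r$ and $1-\tau r$. If $w<1$, then $\tau r=1-\epsilon$ and $\log(1/\tau)\ge1-w$. Also $\tau\le1$ and $\log h\ge-1/q$. Concavity of the logarithm therefore gives, in every case,

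$$\log m\ge(1-\epsilon)(1-w)-2/q .$$

By (5), $\log m=D_+-D+\log\Lambda$. By (4), $E\operatorname{tr}B_N\le\operatorname{tr}B_0+(1+q)N$, so (11) and Jensen's inequality give $ED_N-D_0\le A_N$. Summing and using (13) and (12), we obtain

$$\langle1-w\rangle\le\frac43\left(\frac2q+\frac{A_N}N\right)\le\frac{10}{3q}. \tag{14}$$

*The trace.* The increment (4) equals

$$\alpha+(1-\tau)\alpha|v|^2+\tau\alpha\,(2v'p-|p|^2)-\theta .$$

Let $\hat p=p/|p|$, with $\hat p=0$ if $p=0$. Since $1-\tau\le\lambda+1-w$,

$$(1-\tau)\alpha|v|^2\le\lambda\alpha|v|^2+\tfrac32q(1-w)+\left(\alpha|v|^2-\tfrac32q\right)^+,$$

$$\tau\alpha\,(2v'p-|p|^2)\le2\alpha(v'\hat p)^2-\tfrac12\tau\alpha|p|^2 .$$

By (7), $E\alpha|v|^2\le q$ and $E\alpha(v'\hat p)^2\le1/\nu$. The inequality $(x-a)^+\le x^2/(4a)$, with $x=|Z|^2-(n-1)$ and $a=(n-1)/2$, gives

$$E\left(\alpha|v|^2-\tfrac32q\right)^+\le1/\nu .$$

Now sum the increments and use $\operatorname{tr}B_N>0$ and $\theta>0$. With (14) and (12),

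$$\begin{aligned}
\tfrac12(1-\lambda)\langle w\alpha|p|^2\rangle
&\le1+\lambda q+\frac3\nu+\frac32q\langle1-w\rangle+\frac{\operatorname{tr}B_0}N\\
&\le6+\lambda q+\frac{2qA_N+\operatorname{tr}B_0}N\ \le\ 7+\lambda q .
\end{aligned} \tag{15}$$

*The angle.* We have $(1-w)\alpha\le2(1-w)+(\alpha-2)^+$ and $E(\alpha-2)^+\le E(\alpha-1)^2/4\le1/6$. Thus (14) and $q\ge20$ give $\langle w\alpha\rangle\ge1/2$. Since $V$ is determined by the past, $\langle w\alpha/V\rangle\le\langle\alpha/V\rangle=\langle1/V\rangle$. By the Cauchy–Schwarz inequality and (15),

$$\langle1/V\rangle\ge\frac{\langle w\alpha\rangle^2}{\langle w\alpha\rangle+\langle w\alpha|p|^2\rangle}\ge\frac1{2+8(7+\lambda q)/(1-\lambda)}\ge\frac{1-\lambda}{58+8\lambda q}.$$

Substitution in (13) completes the proof. $\square$

## 4 The Cost of Inflation

The term $\lambda q$ in Theorem 1 is the noise that inflation adds to the trace. This section shows that the resulting loss is real.

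### 4.1 Long runs in high dimension

Consider a sequence of problems satisfying the following condition. The starting values and parameter rules may vary along the sequence.

**Long-Run Condition.** The integers $n$ and $\nu$ tend to infinity, and $(n-1)/(\nu-2)$ has a limit in $(0,\infty)$, again denoted by $q$. The run length satisfies $N/\psi(B_0)\to\infty$. At every iteration, $0\le\lambda_k\le1$ and $(1-\lambda_k)r_k\le1-\epsilon$.

Since $\psi(B_0)\ge n$, this implies $N/n\to\infty$. It also implies (12) eventually, because $\operatorname{tr}B_0\le2\psi(B_0)$, $|\log\det B_0|\le\psi(B_0)$ and $\theta_0\le\operatorname{tr}B_0$. Theorem 1 and the results below therefore apply to the same run lengths.

We examine an iteration $k$ drawn uniformly from $\{0,\dots,N-1\}$, independently of the run.

**Proposition 3 (Long-Run Limits).** *Under the Long-Run Condition, every subsequence has a further subsequence along which $(\ell,\tau,r,\theta,V,\theta_+,V_+)$ converges in distribution. Denote the limits by the same letters. Then $(\theta,V)$ and $(\theta_+,V_+)$ have the same law, and $\theta$, $\log\theta$ and $\log V$ are integrable. Furthermore,*

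$$R_N\to-E\log\Lambda,\qquad \Lambda=1-\frac{\ell\,[2-(1+q)\ell]}V,\qquad \frac{V(1-\tau r)}{\theta_+}=\frac m\Lambda, \tag{16}$$

$$E\theta\le1+q,\qquad E\log\frac{V(1-\tau r)}{\theta_+}\le0. \tag{17}$$

The proof is in Appendix B. Inequalities (17) come from the trace and determinant, and they bound $V$ from above. The next proposition bounds $V$ from below and is the main technical step.

**Proposition 4 (Energy Inequality).** *For any limit in Proposition 3, put $W=\ell(1+q)+h\theta_+$. Then*

$$E\left[\frac{W^2}{VV_+}+\frac1V\left(1-\frac W{V_+}\right)^2\right]\le1. \tag{18}$$

The proof is in Appendix C. Its idea is that fresh noise is spread evenly over the eigenvectors of $K$. If (18) failed, this noise would drive the eigenvalues apart, and their logarithmic energy would increase at a steady rate. That cannot continue through a long run.

Because $W$ lies between $1+q$ and $\theta_+$, its logarithm is integrable. Jensen's inequality in (18) gives

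$$E\log W\le E\log V. \tag{19}$$

### 4.2 The exact rate of BFGS

**Theorem 2 (BFGS Rate).** *Suppose the Long-Run Condition holds, $\lambda_k=1$, and $\ell_k=\ell\in(0,1]$ is constant. Then $V$ at a uniformly chosen iteration converges in probability to $1+q$, and*

$$R_N\to-\log\left(1-\frac{2\ell}{1+q}+\ell^2\right).$$

*The best constant fraction is $1/(1+q)$, with limiting rate $-\log[1-(1+q)^{-2}]$.*

*Proof.* Take any limit from Proposition 3. Since $\tau=0$, (17) gives

$$E\log V\le E\log\theta\le\log E\theta\le\log(1+q).$$

Concavity of the logarithm then gives

$$E\log W\ge\ell\log(1+q)+h\,E\log\theta\ge E\log\theta\ge E\log V .$$

By (19), the last display consists of equalities. As $\ell>0$, we get $E\log\theta=\log(1+q)$. Strict concavity forces $\theta=1+q$ almost surely, and so $W=1+q$.

Since $E\log W=E\log V$, the first term of (18) has expectation at least one. The second term must vanish, so $V_+=1+q$. This holds for every subsequential limit, and (16) gives the rate. $\square$

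For $q\ge20$, Theorems 1 and 2 show that the long-run rate of SQN is at least $q/58$ times that of BFGS with its best constant fraction.

With exact searches, Theorem 2 gives the factor $2q/(1+q)$ per iteration for the squared gradient norm. In that case $z=-\omega$, so (3) shows that $u_+$ and $K_+$ do not depend on $\tau$. The same factor therefore applies to SQN, and it exceeds one when $q>1$. The gain requires both the least-change update and the shortened step.

### 4.3 Partial inflation and adaptive steps

**Theorem 3 (Cost of Inflation).** *Suppose the Long-Run Condition holds with $q\ge20$. Let $\lambda\in(0,1]$ be fixed, and suppose that at every iteration*

$$\lambda\le\lambda_k\le1,\qquad 0<\ell_k\le\frac2{1+q}.$$

*Then*

$$\limsup R_N\le\frac{50\log(1/\epsilon)}{\lambda q^2}.$$

*Proof.* It suffices to bound $-E\log\Lambda$ for any limit from Proposition 3. Put

$$s=\tau r,\qquad U=\frac{\ell(1+q)}V,\qquad L=\log\frac{q+1}{q-1}\le\frac2{q-1}.$$

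Then $0\le U\le2$ and $h\ge e^{-L}$. By (16), $q/(1+q)\le\Lambda\le1$, so

$$-\log\Lambda\le\frac{1-\Lambda}\Lambda\le\frac{2U}q. \tag{20}$$

We first show that $s$ is small on average. Since $\tau\le1-\lambda$,

$$m=h^2+r(1-\tau h^2)\ge h^2(1+\lambda s).$$

By (16) and (17), $E\log m\le E\log\Lambda\le0$. Hence $E\log(1+\lambda s)\le2L$. As $0\le\lambda s\le1$, it follows that $Es\le2L/(\lambda\log2)\le3L/\lambda$. Convexity of $-\log(1-s)$ on $[0,1-\epsilon]$ now gives

$$-E\log(1-s)\le\frac{\log(1/\epsilon)}{1-\epsilon}\,Es\le\frac{4L\log(1/\epsilon)}\lambda. \tag{21}$$

Next, (19) and (17) give $E\log[W(1-s)/\theta_+]\le0$. By (16), with $m\ge h^2$ and $\Lambda\le1$,

$$\frac{W(1-s)}{\theta_+}=h(1-s)+\frac{Um}\Lambda\ge h(1-s)(1+hU).$$

Together with (21) and $\log(1/\epsilon)>1$, this yields

$$E\log(1+hU)\le L-E\log(1-s)\le\frac{5L\log(1/\epsilon)}\lambda .$$

Finally, $\log(1+x)\ge x/2$ on $[0,2]$. Combining this with (20), we obtain

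$$-E\log\Lambda\le\frac{40(q+1)}{q(q-1)^2}\cdot\frac{\log(1/\epsilon)}\lambda\le\frac{50\log(1/\epsilon)}{\lambda q^2}.\qquad\square$$

Fix $\epsilon$ and a nominal parameter $\lambda\in[0,1]$, and optimize over step rules with $\ell_k\le2/(1+q)$. Proposition 2 and Theorems 1–3 determine the order of the best long-run rate as $q$ grows. It is $1/q$ for $\lambda=0$ and $1/q^2$ for every $\lambda\in(0,1]$.

## 5 Discussion

### 5.1 Least change and sequential estimation

Liu and Vander Wiel observed that BFGS is the large-sample conditional mean of the Hessian under a Wishart model centered at the current estimate. They nevertheless preferred least change, on the grounds that Hessian estimation is sequential. Our results support that choice for a Wishart model with a fixed center. Inflation by $\lambda$ puts noise of size $\lambda q$ into the trace at each step, and over a long run the search directions deteriorate accordingly.

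The conclusions concern this model. The vectors $g_k$ are generated recursively and are not claimed to be exact gradients of one deterministic function. In the least squares interpretation, we have not analyzed the periodic restarts that correct the gradient estimate. Theorems 2 and 3 concern runs much longer than $n$, with $n\to\infty$ taken before $q$ grows.

### 5.2 Possible extensions

The averaging identity (9) suggests the equilibrium relation $|p|^2=c^2|p|^2+(1-c)^2q$, that is,

$$V=1+q\,\frac{1-c}{1+c},\qquad c=(1-\lambda)(1-\ell).$$

Theorem 2 proves this when $c=0$. For $c>0$ it is a conjecture. It would give $V=1+q/(1+2q)<3/2$ for SQN with $\ell=1/(1+q)$, so the constant 58 is probably far from sharp.

We have not treated $\lambda<0$ or $\lambda>1$, the latter including DFP. Also open are adaptive rules that occasionally exceed the fraction $2/(1+q)$, and the rate obtained with Liu and Vander Wiel's own step size estimate.

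## Appendix: Proofs of Theoretical Results

### A. Proof of Proposition 1

We have $-g=|g|\,b/\sqrt V$. The M-step gives

$$\delta=\frac{\ell|g|}{\alpha\sqrt V}\,u,\qquad -g_+=\frac{|g|}{\sqrt V}\,z,\qquad \tilde\omega=\frac{\omega}{|\delta|}.$$

Substitution in (1) proves (4) and all of (3) except the formula for $r$.

Suppose $A$ is symmetric, $Au=0$, and $A$ is positive definite on $u^\perp$. Let $u'x=1$ and $a>0$. Block elimination shows that $T=A+axx'$ satisfies

$$\det T=a\det(A|_{u^\perp}),\qquad T^{-1}x=u/a,\qquad \omega'T^{-1}\omega=\omega'A^\dagger\omega .$$

Apply this to $B=K+(\theta/V)bb'$. Since $y=b+\omega$,

$$r=\alpha y'B^{-1}y-\alpha V/\theta=\alpha\,\omega'K^\dagger\omega .$$

Apply it next to $B_+$, with $A=K-\tau\alpha\omega\omega'$. The rank-one determinant and inverse formulas give the first identity of (5), together with

$$y'B_+^{-1}z=\frac h\alpha,\qquad \frac{|z|^2}{\theta_+}=z'B_+^{-1}z=\frac1\alpha\left(h^2+\frac r{1-\tau r}\right).$$

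The second of these is the remaining identity of (5). Finally, $u_+'\xi_+=1/\sqrt{V_+}$ implies $|B_+^{-1}\xi_+|=\sqrt{V_+}/\theta_+$, and (6) follows. $\square$

### B. Proof of Proposition 3

Fix $a>0$. The function $\operatorname{tr}B/a-\log\det B$ is at least $n(1-\log a)$, and its value at $B_0$ is $O(\psi(B_0))$. Both quantities are $o(N)$. Sum its increments using (4) and (5). Since $E\alpha|y|^2\to1+q$ and $E\log\alpha\to0$,

$$\left\langle\frac{\theta+\tau\alpha|\omega|^2}a-\log\theta+\log V+\log(1-\tau r)\right\rangle\le\frac{1+q}a+o(1). \tag{22}$$

Take $a=1$ and use $1-\tau r\ge\epsilon$. The averages of $\theta$, $|\log\theta|$, $\log V$ and $\tau\alpha|\omega|^2$ are then bounded. Replacing $N$ by $N+1$ gives the same bounds for $\theta_+$ and $V_+$.

By (7),

$$\alpha\to1,\qquad |v|^2\to q,\qquad v'p/\sqrt V\to0$$

in probability. Also $r\le m\le\alpha|z|^2/\theta_+$ by (5). All the listed variables are therefore tight, and $\theta$ and $\theta_+$ have positive limits. Shifting the uniform index by one changes its law by at most $1/N$ in total variation. Hence $(\theta,V)$ and $(\theta_+,V_+)$ have the same limiting law. Integrability follows from Fatou's lemma.

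The identities in (16) are the limits of (3) and (5). By (10) and $\Lambda\le(1+|y|)^2$, the variables $\log\Lambda$ are bounded in $L^2$ for large $n$. Thus $R_N\to-E\log\Lambda$.

Finally, drop $\tau\alpha|\omega|^2$ from (22). The remaining integrand is continuous and bounded below, so Fatou's lemma gives

$$\frac{E\theta-1-q}a+E\log\frac{V(1-\tau r)}\theta\le0 .$$

Let $a\to0$ and $a\to\infty$ in turn, and use $E\log\theta=E\log\theta_+$. This proves (17). $\square$

### C. Proof of Proposition 4

#### C.1 Limiting spectral measures

All spectral measures are regarded as measures on the compact interval $[0,\infty]$, so mass is allowed to escape to infinity.

Let $\mu$ be the empirical eigenvalue distribution of $K$. Let $F=[\,y\ \ b\,]$, and define $2\times2$ matrix measures $M$ and $M_+$ by

$$\int a\,dM=F'a(K)F,\qquad \int a\,dM_+=F'a(K_+)F$$

for continuous functions $a$. The spectral measures of $\xi$ under $K$ and of $\xi_+$ under $K_+$ are

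$$\phi=\frac{M_{22}}V,\qquad \phi_+=\frac{(-\ell,1)\,M_+\,(-\ell,1)'}{|z|^2}.$$

By (3),

$$K_+=K+\alpha yy'-\tau\alpha\omega\omega'-\theta_+\xi_+\xi_+'=K+FCF'.$$

The real symmetric $2\times2$ matrix $C$ is obtained by substituting $\omega=y-b$ and $\xi_+=(b-\ell y)/|z|$. It is tight by Appendix B and (10).

Let $\chi(x)$ be the number of eigenvalues of $K$ not exceeding $x$, minus the same count for $K_+$. For smooth $a$,

$$\operatorname{tr}a(K_+)-\operatorname{tr}a(K)=\int a'(x)\chi(x)\,dx. \tag{23}$$

Interlacing gives $|\chi|\le2$. Each rank-one term moves all eigenvalues in one direction, so

$$\|\chi\|_1\le\alpha|y|^2+\tau\alpha|\omega|^2+\theta_+ .$$

By Appendix B, $\langle\|\chi\|_1\rangle$ is bounded.

Pass to a further subsequence along which the scalars, $C$, the measures, $\chi$ and $\|\chi\|_1$ converge jointly in distribution. We use weak convergence for measures and weak-star convergence in $L^\infty$ for $\chi$. By Skorokhod's representation, we may treat the convergence as almost sure. We keep the same letters for the limits. Then $E\|\chi\|_1<\infty$, and the following four facts hold.

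**(i)** *The pairs $(\mu,\phi)$ and $(\mu,\phi_+)$ have the same law.* This follows by shifting the uniform index, because the eigenvalue distribution functions of $K$ and $K_+$ differ by at most $2/n$.

**(ii)** *For some positive measure $\zeta$,*

$$M=\delta_0\begin{bmatrix}1&1\\1&1\end{bmatrix}+\begin{bmatrix}q\mu&0\\0&\zeta\end{bmatrix}, \tag{24}$$

*where $\delta_0$ is the unit mass at zero.* Here $\zeta$ is the limiting spectral measure of $p$. Indeed, $Ku=0$ and $p,v\perp u$. For continuous $a$ on $[0,\infty]$, (7) and Chebyshev's inequality show that $v'a(K)v-q\int a\,d\mu$ and $v'a(K)p/\sqrt V$ tend to zero in probability.

**(iii)** *The measure $\mu$ has no atom at zero.* The spectral measure of $\omega$ converges to $q\mu+\zeta$. The formula for $r$ in (3) and lower semicontinuity give $q\int x^{-1}d\mu\le r<\infty$.

**(iv)** *For $\operatorname{Im}w>0$, let $S(w)=\int(x-w)^{-1}M(dx)$, define $S_+$ likewise, and put $\Delta(w)=\det[I+CS(w)]$. Then*

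$$S=S_+(I+CS),\qquad \log|\Delta(w)|=\int\operatorname{Re}\frac{1}{x-w}\,\chi(x)\,dx. \tag{25}$$

Before the limit, the first equation is the resolvent identity. The second follows from (23), since $\Delta(w)=\det(K_+-wI)/\det(K-wI)$. Both pass to the limit because $(x-w)^{-1}$ vanishes at infinity and $\|\chi\|_1$ stays bounded along the convergent sequence.

Fix $\eta>0$ and let $P_\eta(t)=\eta/[\pi(t^2+\eta^2)]$. For a finite scalar or matrix measure $\sigma$ on $[0,\infty]$, define

$$\sigma^\eta(t)=\int_{[0,\infty)}P_\eta(t-x)\,\sigma(dx)\quad(t\in\mathbb R),\qquad \sigma^\eta(\infty)=\sigma\{\infty\}.$$

Unmarked integrals of these densities are over $\mathbb R\cup\{\infty\}$, with Lebesgue measure on $\mathbb R$ and unit mass at $\infty$. Smoothing preserves total mass. Put $J(t)=|\Delta(t+i\eta)|^2$ and $J(\infty)=1$. By (25),

$$|\log J|\le2\|\chi\|_1/\eta. \tag{26}$$

#### C.2 The energy has no drift

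We claim that

$$E\int\mu^\eta\log J=0. \tag{27}$$

Let $\Gamma(x_1,x_2)$ be smooth, symmetric and compactly supported. Before the limit, put $\mathcal E_k=n\iint\Gamma\,d\mu_k\,d\mu_k$. Symmetry and (23) give

$$\mathcal E_{k+1}-\mathcal E_k=\iint\partial_2\Gamma(x_1,x_2)\,(\mu_k+\mu_{k+1})(dx_1)\,\chi_k(x_2)\,dx_2 .$$

These increments are uniformly bounded. Their average tends to zero because $|\mathcal E_k|\le n\|\Gamma\|_\infty$ and $n/N\to0$. Along the convergent sequence, the integral over $x_1$ converges uniformly in $x_2$. Hence the limits satisfy

$$E\iint\partial_2\Gamma(x_1,x_2)\,\mu(dx_1)\,\chi(x_2)\,dx_2=0 .$$

Now take

$$\Gamma(x_1,x_2)=\rho(x_1/T)\,\rho(x_2/T)\log|x_1-x_2+2i\eta|,$$

where $\rho$ is smooth, compactly supported and equal to one near zero. As $T\to\infty$, $\partial_2\Gamma$ stays uniformly bounded and converges to $\operatorname{Re}(x_2-x_1-2i\eta)^{-1}$. Dominated convergence and (25) give

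$$E\int_{[0,\infty)}\log|\Delta(x+2i\eta)|\,\mu(dx)=0 .$$

The function $\log|\Delta|$ is bounded and harmonic on $\operatorname{Im}w\ge\eta$. Its Poisson representation turns the last equation into (27).

#### C.3 A pointwise inequality

The first equation of (25) gives

$$\operatorname{Im}S=(I+CS)^*(\operatorname{Im}S_+)(I+CS).$$

Therefore $\det M^\eta=J\det M_+^\eta$ on $\mathbb R$.

The same holds at $\infty$. To see this, multiply the first equation of (25) by $-w$ and let $w\to i\infty$. This shows that $M$ and $M_+$ give equal mass to $[0,\infty)$. Their total masses are also equal, so $M\{\infty\}=M_+\{\infty\}$.

From (24), at real points,

$$\det M^\eta=(P_\eta+q\mu^\eta)(P_\eta+\zeta^\eta)-P_\eta^2\ge qV\mu^\eta\phi^\eta .$$

At $\infty$ we have $\det M^\eta=qV\mu^\eta\phi^\eta$.

To bound $\det M_+^\eta$, introduce the test vector

$$e=y+\beta z,\qquad \beta=\frac{\ell(1+q)-j}{|z|^2},\qquad j=1-\frac W{V_+}.$$

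Let $\sigma$ be its limiting spectral measure under $K_+$, and let $|\sigma|$ be the total mass. The change from $(y,b)$ to $(e,z)$ has determinant one. The determinant of a positive semidefinite $2\times2$ matrix is at most the product of its diagonal entries, so

$$\det M_+^\eta\le\sigma^\eta\,|z|^2\phi_+^\eta .$$

Put $Q=\phi_+^\eta/\phi^\eta$, with $0/0=1$. Since $|z|^2=V\Lambda$, we obtain

$$q\mu^\eta\le\Lambda\,J\,Q\,\sigma^\eta \tag{28}$$

wherever $\phi^\eta>0$. This includes every real point, because $\phi\{0\}\ge1/V$.

It remains to check (28) at $\infty$ when $\phi\{\infty\}=0<\mu\{\infty\}$. We have

$$\phi\{\infty\}=\frac{\zeta\{\infty\}}V,\qquad \phi_+\{\infty\}=\frac{\ell^2q\mu\{\infty\}+\zeta\{\infty\}}{|z|^2}.$$

Thus $\phi_+\{\infty\}=0$ implies $\phi\{\infty\}=0$. By (i) these events have equal probability, so they coincide almost surely. In the remaining case we therefore have $\ell=0$, $\Lambda=Q=1$ and $\sigma\{\infty\}=q\mu\{\infty\}$. Then (28) holds with equality.

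#### C.4 Averaging the inequality

In the limit, $\Lambda\in[q/(1+q),\,1+q]$. The mass $|\sigma|$ is at most a constant times $(1+\theta_+)^2$, so $\log(1+|\sigma|)$ is integrable. Jensen's inequality gives

$$\int\mu^\eta\log^+(\sigma^\eta/\mu^\eta)\le\log(1+|\sigma|).$$

With (26) and (28), this shows that the negative part of $\log Q$ is integrable under $E\int\mu^\eta(\cdot)$.

Truncate both $\log\phi_+^\eta$ and $\log\phi^\eta$ to $[-T,T]$. By (i), their difference has mean zero under $E\int\mu^\eta(\cdot)$. It lies between zero and $\log Q$, and it converges to $\log Q$ as $T\to\infty$. Fatou's lemma gives $E\int\mu^\eta\log Q\le0$. Taking logarithms in (28) and using (27), we conclude that

$$E\int\mu^\eta\log\frac{\mu^\eta}{\sigma^\eta}\le E\log\frac\Lambda q. \tag{29}$$

We next remove the smoothing. Let $a$ be continuous, with values in $[a_0,1]$ for some $a_0>0$. Suppose $a(0)=a_0$ and $a=1$ outside a bounded neighborhood of zero. By Jensen's inequality,

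$$\int\mu^\eta\log\frac{\mu^\eta}{\sigma^\eta}\ge\int\mu^\eta\log a-\log\int a\,\sigma^\eta .$$

Let $\eta\to0$, then shrink the neighborhood, and finally let $a_0\to0$. Since $\mu\{0\}=0$,

$$\liminf_{\eta\to0}\int\mu^\eta\log\frac{\mu^\eta}{\sigma^\eta}\ge-\log\sigma((0,\infty]).$$

The integrals on the left are bounded below by $-\log(1+|\sigma|)$. Fatou's lemma in (29) therefore yields

$$E\log\frac{\Lambda\,\sigma((0,\infty])}q\ge0. \tag{30}$$

#### C.5 The mass of the test vector

In the limit, $|y|^2=1+q$, $y'b=1$ and $|b|^2=V$. Hence $z'e=1-j$. The Gram determinant of $(e,z)$ equals that of $(y,b)$, which is $(1+q)V-1$. Thus

$$|z|^2|\sigma|=(1+q)V-2j+j^2 .$$

The vector $u_+$ is a null vector of $K_+$. The mass of the closed set $\{0\}$ cannot drop under weak limits, so (6) gives

$$|z|^2\sigma\{0\}\ge\frac{(W-j)^2}{V_+}.$$

Subtract, and use $j=1-W/V_+$ and $|z|^2=V\Lambda$. The result is

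$$\Lambda\,\sigma((0,\infty])\le1+q-\frac{W^2}{VV_+}-\frac{j^2}V .$$

Insert this in (30) and apply $\log x\le x-1$. This proves (18). $\square$
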